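# How Robust Is the Search for a ρ-Estimator? Sharp Bounds for Best-Response Iteration in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A ρ-estimator of class probabilities satisfies a Hellinger oracle inequality with a universal constant. It is computed by a search that repeatedly replaces the current model with its strongest challenger, and the inequality is known to apply to the output only when a stopping test is passed. We determine how much robustness the search itself retains when each challenger problem is solved globally, up to an additive tolerance. For convex logit classes with parametric entropy and probabilities at least $e^{-B}$, we prove an oracle inequality for the $\ell$-th iterate with a factor of order $\min\{\ell,B/\log B\}$ and a geometrically decaying initialization term. For small contamination levels, a logistic model with a known offset and a box constraint attains this factor for every $\ell$, even when the search starts at the true parameter. The long-run, worst-case gain over maximum likelihood is therefore of order $\log B$. Without convexity, no such inequality holds. We construct a correctly specified finite model with bounded logits in which, on clean data and from every starting point, the search reaches constant error in $O(\log n)$ steps and never recovers.

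## 1 Introduction

Robust estimation of class probabilities asks for methods whose accuracy degrades only slightly when the model is slightly wrong. Maximum likelihood meets this requirement imperfectly. If the model can assign probabilities as small as $e^{-B}$, its squared Hellinger risk can exceed the approximation error by a factor of order $B$. The ρ-estimators of Baraud et al. (2017) and Baraud & Birgé (2018) remove this factor by comparing models through bounded pairwise tests. Baraud & Chen (2024) apply them to regression in exponential families, and Anonymous (2027) proves the corresponding oracle inequality for multiclass softmax models.

A ρ-estimator solves a min–max problem, so its use depends on an algorithm. Baraud & Chen (2024) and Anonymous (2027, Algorithm 1) use best-response iteration: find the challenger that beats the current model by the largest margin, move to it, and repeat. If no challenger wins by more than one, the current model is a ρ-estimator. Otherwise the search continues until an iteration limit is reached and returns its last iterate. The oracle inequality says nothing about this output. It is natural to ask whether the inequality can be extended to it, at least when the challenger problems are solved exactly.

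Earlier results do not settle this question. On a convex set of *densities*, the maximum likelihood estimator (MLE) is itself a ρ-estimator (Baraud & Birgé, 2018), but a convex set of *logits* does not generally induce a convex set of densities. Rohatgi et al. (2025) analyze the approximation factor of the logarithmic loss and prove computational lower bounds for autoregressive models. Those lower bounds concern running time and do not constrain a search that is given exact maximizers. Cycling under pairwise comparisons is classical, and our examples are related in spirit to the theorem of McKelvey (1976) that successive majority votes can lead far from any central position. We are not aware of an earlier risk bound, upper or lower, for the iterates of the ρ-search.

We establish three results.

- **An oracle inequality for the search on convex classes.** For convex logit classes with parametric entropy and probabilities at least $e^{-B}$, the $\ell$-th iterate satisfies an oracle inequality with a factor of order $\min\{\ell,B/\log B\}$, plus a decaying initialization term. The constants do not depend on the number of classes. The proof rests on an exact identity for the ρ-contrast.
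- **A matching lower bound.** In a box-constrained logistic model with a known offset, a fraction $\varepsilon$ of outliers drives the search from the true parameter to error at least of order $\min\{1,\varepsilon\ell,\varepsilon B/\log B\}$. In the same example, the ρ-estimator and the MLE both have error $O(\varepsilon)$ for large samples.
- **Failure on clean data without convexity.** There is a correctly specified model with bounded logits and polynomially many elements in which every run of the search ends up at constant error, with high probability. The ρ-estimator and the MLE have risk $O(\log n/n)$ in this model.

These results concern the search with globally near-optimal challengers. They do not contradict the oracle inequality of Anonymous (2027), and our examples are not the Transformer classes studied there.

Section 2 fixes the setting. Section 3 describes the search and states the upper bound, and Section 4 gives the lower bounds. All proofs are in the appendix.

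**Notation.** We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, $a_-=(-a)_+$, and $\varsigma(z)=1/(1+e^{-z})$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We have not tried to optimize them.

## 2 Statistical Setting

We observe independent pairs $(X_i,Y_i)\in\mathcal X\times[K]$, $i\in[n]$. The covariate $X_i$ has law $P_{X_i}$, and $Y_i$ has conditional law $Q_i^\star(\cdot\mid X_i)$. A model is a class $\mathcal F$ of measurable logit functions $f:\mathcal X\to\mathbb R^K$, with $Q_f(y\mid x)\propto\exp f_y(x)$. For probability vectors, let $h^2(p,q)=1-\sum_y\sqrt{p_yq_y}$. The loss of $f$ is

$$\bar h^2(Q^\star,Q_f)=\frac1n\sum_{i=1}^n\int h^2\big(Q_i^\star(\cdot\mid x),Q_f(\cdot\mid x)\big)\,dP_{X_i}(x).$$

For i.i.d. data, $\mathcal R(f)-\mathcal R^\star$ denotes the excess misclassification risk of the plug-in classifier, with ties resolved in favor of the smaller label.

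Let $\mathcal N(\eta,\mathcal F,d_\infty)$ be the covering number, with centers in $\mathcal F$, for $d_\infty(f,g)=\sup_{x,y}|f_y(x)-g_y(x)|$. We work under the hypotheses of Anonymous (2027, Theorem 1).

**Assumption 1.** *There are $V,A\ge1$ and $B\ge3$ such that $\log\mathcal N(\eta,\mathcal F,d_\infty)\le V\log(A/\eta)$ for $0<\eta\le1$, and $Q_f(y\mid x)\ge e^{-B}$ for all $f\in\mathcal F$, $x$ and $y$.*

Throughout, we write

$$\Lambda=\frac{B}{\log B}.$$

## 3 Methodology and Theoretical Performance

Let $\psi(t)=(t-1)/(t+1)$. The ρ-contrast and the ρ-criterion are

$$\rho(f,g)=\sum_{i=1}^n\psi\left(\sqrt{\frac{Q_g(Y_i\mid X_i)}{Q_f(Y_i\mid X_i)}}\right),\qquad\Upsilon(f)=\sup_{g\in\mathcal F}\rho(f,g).$$

A ρ-estimator $\widehat f_\rho$ minimizes $\Upsilon$ to within one, over a countable dense subclass if $\mathcal F$ is uncountable. Under Assumption 1, Theorem 1 of Anonymous (2027) states that, with probability at least $1-e^{-\xi}$,

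$$\bar h^2(Q^\star,Q_{\widehat f_\rho})\le C\left[\inf_{f\in\mathcal F}\bar h^2(Q^\star,Q_f)+\frac{V\log(2A\sqrt n\,e^{B/2})+\xi}{n}\right].\tag{1}$$

For $\tau\ge0$, we call a sequence $f_0,f_1,\ldots$ in $\mathcal F$ a *$\tau$-path* if

$$\rho(f_\ell,f_{\ell+1})\ge\Upsilon(f_\ell)-\tau\qquad\text{for every }\ell\ge0.\tag{2}$$

The starting point may depend on the data. This definition includes the stopping rule of Algorithm 1 of Anonymous (2027). Suppose that the algorithm solves its challenger problems to within $\tau_0$. If it stops at $f$, then $\Upsilon(f)\le\tau_0+1$, and we continue the sequence by repeating $f$. Since $\rho(f,f)=0$, every run is a $(\tau_0+1)$-path, and its output with iteration limit $\ell$ is $f_\ell$.

Our first result applies to convex logit classes. An example is multinomial logistic regression on fixed bounded features with a bounded convex parameter set.

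**Theorem 1.** *Suppose that $\mathcal F$ is convex and satisfies Assumption 1. For $\xi>0$ and $\tau\ge0$, set*

$$\mathcal E_n=\inf_{f\in\mathcal F}\bar h^2(Q^\star,Q_f)+\frac{V\log(An)+1+\xi+\tau}{n}.$$

*With probability at least $1-e^{-\xi}$, every $\tau$-path satisfies, for all $\ell\ge1$,*

$$\bar h^2(Q^\star,Q_{f_\ell})\le C\left[e^{-c\ell/\Lambda}\,\bar h^2(Q^\star,Q_{f_0})+\min\{\ell,\Lambda\}\,\mathcal E_n\right].$$

For fixed $B$ and $\tau$, the search therefore attains the order of the bound (1) after $O(\log n)$ iterations, whether or not it passes the stopping test.

The main step compares the chosen challenger with the logit midpoint between the current model and the best model. For positive probability vectors $p,q,q'$, put $Z(q)=\sum_y\sqrt{p_yq_y}$ and $q^\circ=\sqrt{pq}/Z(q)$. We prove that

$$\sum_yp_y\left[\psi\Big(\sqrt{q'_y/q_y}\Big)-\psi\Big(\sqrt{q^\circ_y/q_y}\Big)\right]\le\frac{Z(q')^2-Z(q)^2}{4},\tag{3}$$

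with an explicit remainder. Thus, in a correctly specified convex model at the population level, a best response cannot decrease the mean squared affinity to the truth. Misspecification and sampling error can decrease it by $O(\mathcal E_n)$ per step. The next section shows that these losses can accumulate.

## 4 Lower Bounds

Both examples have i.i.d. data and $K=2$. We set the second logit to zero and write $Q_f(1\mid x)=\varsigma(f(x))$. The covariate spaces are finite, so they may be placed in any cube $[0,1]^t$, with the logits extended by a constant.

### 4.1 Contaminated logistic regression

An *$\varepsilon$-contamination* of a law $P_0$ is a law $(1-\varepsilon)P_0+\varepsilon P_1$, where $P_1$ is arbitrary.

**Theorem 2.** *Let $B\ge200$, $0<\varepsilon\le1/8$, and $d=\lfloor\min\{\Lambda/4,1/\varepsilon\}\rfloor$. There is a logistic model $\{f_\theta:\theta\in[-1,1]^d\}$ with a known offset, satisfying Assumption 1 with $V=d$ and $A=B$, and an $\varepsilon$-contamination of a law with true parameter $\theta=0$, for which the following hold.*

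*(a) With probability at least $1-(d+1)e^{-cn\varepsilon}$, every $\tau$-path $(f_{\theta_\ell})$ with $\tau\le n\varepsilon/200$ satisfies*

$$\min\left\{\bar h^2(Q^\star,Q_{f_{\theta_\ell}}),\ \mathcal R(f_{\theta_\ell})-\mathcal R^\star\right\}\ge c\min\{1,\varepsilon\ell,\varepsilon\Lambda\}.$$

*This holds for all $\ell\ge1$ if $\theta_0=0$, and for all $\ell\ge\Lambda$ from any starting point.*

*(b) With probability tending to one as $n\to\infty$, the MLE and the ρ-estimator have loss at most $C\varepsilon$.*

The model is convex, and $\mathcal E_n\le2\varepsilon$ for fixed $\xi$ and large $n$. Hence the factor $\min\{\ell,\Lambda\}$ in Theorem 1 is of the optimal order for every $\ell$. The error in (a) is incurred at uncontaminated covariates, so it persists on clean test data. Parts (a) and (b) together show that the search can destroy an accurate initial estimate, including an exact ρ-estimator.

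The mechanism is the saturation of $\psi$. A challenger gains on the outliers by badly misfitting a few groups of clean observations. At the next step, it can collect almost the full reward on these groups by reducing their logits by about $\log B$, which leaves them badly fitted. A misfit of size $B$ can thus survive for about $B/\log B$ steps, while new ones keep appearing. A different bounded comparison function does not prevent breakdown.

**Corollary 3.** *Replace $\psi$ by any continuous, strictly increasing function from $(0,\infty)$ to $[-1,1]$ that vanishes at one. There is $c_\psi>0$ with the following property. For every $0<\varepsilon\le1/8$, there is a box-constrained logistic model with a known offset and an $\varepsilon$-contamination of one of its laws such that, with probability tending to one as $n\to\infty$, every $\tau$-path with $\tau\le c_\psi n\varepsilon$ has loss at least $c_\psi$ at all steps $\ell\ge2/\varepsilon$.*

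### 4.2 Clean data and a nonconvex model

Inequality (3) is useful because the logit midpoint belongs to the model. Without convexity, the error can grow geometrically, and sampling noise is enough to start this growth.

**Theorem 4.** *For all sufficiently large $n$, there is a class $\mathcal F$ of at most $n^C$ binary logit functions, all bounded by $C$ in absolute value, and a law with $Q^\star=Q_{f^\star}$ for some $f^\star\in\mathcal F$, such that the following hold with probability at least $1-1/n$.*

*(a) $\min_{f\in\mathcal F}\Upsilon(f)\ge2\log n$.*

*(b) Every $\tau$-path with $\tau\le\log n$, from every starting point, satisfies*

$$\min\left\{\bar h^2(Q^\star,Q_{f_\ell}),\ \mathcal R(f_\ell)-\mathcal R^\star\right\}\ge c\qquad\text{for all }\ell\ge C\log n.$$

This class satisfies Assumption 1 with $V=1$, $A=n^C$, and a universal $B$. By (1) and Proposition 1 below, the ρ-estimator and the MLE have risk $O(\log n/n)$. By (a), no model passes the stopping test when the challenger problem is solved exactly. By (b), the search is inconsistent even if it starts at $f^\star$. Any guarantee for its long-run output on a neural network class must therefore use more than the entropy and boundedness conditions behind (1).

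## A Appendix

### A.1 Proof of the upper bound

Comparison with a midpoint is a standard device in the analysis of maximum likelihood, where one averages densities (van de Geer, 1993). Here we average logits. The first two lemmas concern a single covariate value.

Fix positive probability vectors $p,q,q'$. Operations on vectors are coordinatewise, and $\mathbb E_p$ denotes expectation over a label drawn from $p$. Set

$$Z=\sum_y\sqrt{p_yq_y},\qquad Z'=\sum_y\sqrt{p_yq'_y},\qquad q^\circ=\frac{\sqrt{pq}}Z,\qquad\Phi(q)=1-Z^2.$$

Then $h^2(p,q)\le\Phi(q)\le2h^2(p,q)$. Define

$$w=Z\sqrt{q/p},\qquad v=Z\sqrt{q'/p},\qquad r=\sqrt w,\qquad a=v+w.$$

These vectors satisfy

$$\mathbb E_pw=\mathbb E_pw^2=Z^2,\qquad\mathbb E_pv=ZZ',\qquad\mathbb E_p(1-w)^2=\Phi(q).\tag{4}$$

Since $\sqrt{q'/q}=v/w$ and $q^\circ/q=1/w$, the advantage of $q'$ over the midpoint is

$$\Delta=\psi\big(\sqrt{q'/q}\big)-\psi\big(\sqrt{q^\circ/q}\big)=\frac{2r}{1+r}-\frac{2r^2}{a}.$$

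Finally, let $D=D_1+D_2$, where

$$D_1=\frac{(a-2r)^2}{2a},\qquad D_2=\frac{r^2(r-1)^2(r+3)}{4(1+r)}\ \ge\ \frac{r^2(r-1)^2}{4}.$$

**Lemma 1.** *We have $\Delta^2\le4D$ coordinatewise, and*

$$\mathbb E_p(\Delta+D)=\frac{Z(Z'-Z)}2\le\frac{\Phi(q)-\Phi(q')}4.$$

*Proof.* Expanding $D_1$ gives $\Delta+D_1=a/2-2r^2/(1+r)$. The identity $(r-1)^2(r+3)=8+(r^2-5)(1+r)$ gives $D_2=2r^2/(1+r)+(w^2-5w)/4$. Hence

$$\Delta+D=\frac{2v+w^2-3w}{4}.$$

Taking expectations and using (4) proves the equality. The inequality is $2ZZ'\le Z^2+Z'^2$. Next, write

$$\Delta=\frac{r(a-2r)}{a}+\frac{r(1-r)}{1+r}.$$

The square of the first term is at most $2D_1$, because $r^2\le a$. The square of the second is at most $4D_2/3$. Therefore $\Delta^2\le4D_1+8D_2/3\le4D$. □

The remainder $D$ can be small even when $q$ severely underestimates some labels. To measure progress on these labels, we introduce a second potential,

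$$\Psi(q)=\frac1B\,\mathbb E_p\big(\log(p/q)-2\big)_+.$$

**Lemma 2.** *If all entries of $q$ and $q'$ are at least $e^{-B}$, with $B\ge3$, then $0\le\Psi(q)\le3\Phi(q)$ and*

$$\Psi(q')-\Psi(q)\le8000\,\mathbb E_pD-\frac{\Phi(q)}{16\Lambda}.$$

*Proof.* Put $u=\log(p/q)$ and $u'=\log(p/q')$. Then $u,u'\le B$, $w=Ze^{-u/2}$, and $v=Ze^{-u'/2}$. A label with $u>2$ has $w<1/e$, and hence $3(1-w)^2\ge1$. The first assertion follows from (4).

Let $I=[(u'-2)_+-(u-2)_+]/B$, so that $\Psi(q')-\Psi(q)=\mathbb E_pI_+-\mathbb E_pI_-$.

*Step 1: Increases.* If $I>0$ at a label, then $v<w$ and $v<1/e$ there. We distinguish three cases.

- If $r\le1/2$, then $\Delta\le2/3-1$, so $D\ge1/36$ by Lemma 1.
- If $r>1/2$ and $|r-1|\ge1/10$, then $D_2\ge1/1600$.
- If $|r-1|<1/10$, then $a<2$ and $a-2r=v-1+(r-1)^2<-0.6$, so $D_1\ge0.09$.

Since $I\le1$, we obtain $I_+\le1600D$.

*Step 2: Decreases.* Let $\kappa=e^{-2}\Lambda^{-1/4}$. Because $\Lambda\ge\sqrt B$, we have $\log(1/\kappa)\ge\max\{2,(\log B)/8\}$. We split the labels into four groups and bound their contributions to $\Phi(q)=\mathbb E_p(1-w)^2$. In the last three groups $w<1$, so $(1-w)^2\le1$.

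(i) If $r\ge\kappa^2$, then $(1-w)^2=r^2(1-r)^2(1+1/r)^2\le16\kappa^{-4}D$.

(ii) If $r<\kappa^2$ and $v/w\le1/\kappa$, then

$$-\Delta\ge\frac{2\kappa}{1+\kappa}-2\kappa^2\ge\kappa.$$

Lemma 1 gives $(1-w)^2\le1\le4\kappa^{-2}D$.

(iii) If $r<\kappa^2$, $v/w>1/\kappa$, and $\sqrt{q/p}\le\kappa$, then both $u$ and $u-u'$ are at least $2\log(1/\kappa)$. Thus

$$I_-=\frac{\min\{u-u',u-2\}}B\ge\frac{\log(1/\kappa)}B\ge\frac1{8\Lambda},$$

and $(1-w)^2\le8\Lambda I_-$.

(iv) Every remaining label has $w<\kappa^4$ and $\sqrt{q/p}>\kappa$. If one exists, then $Z<\kappa^3$ and $\Phi(q)>1-\kappa^6$. By Markov's inequality, the total $p$-mass of these labels is at most $Z/\kappa<\kappa^2\le\Phi(q)/2$.

Summing over the groups and using $\kappa^{-4}=e^8\Lambda$ gives

$$\frac{\Phi(q)}2\le16e^8\Lambda\,\mathbb E_pD+8\Lambda\,\mathbb E_pI_-.$$

Hence $\mathbb E_pI_-\ge\Phi(q)/(16\Lambda)-2e^8\,\mathbb E_pD$. Step 1 and $1600+2e^8<8000$ complete the proof. □

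We now account for sampling error and misspecification. Fix $\bar f\in\mathcal F$. For $f,g\in\mathcal F$, let $\Delta_{f,g}(x,y)$ and $D_{f,g}(x,y)$ be the quantities above for

$$p=Q_{\bar f}(\cdot\mid x),\qquad q=Q_f(\cdot\mid x),\qquad q'=Q_g(\cdot\mid x).$$

In this case $q^\circ=Q_{(f+\bar f)/2}(\cdot\mid x)$. Let $\bar{\mathbb E}$ denote expectation when $X\sim n^{-1}\sum_iP_{X_i}$ and $Y\sim Q_{\bar f}(\cdot\mid X)$.

**Lemma 3.** *Under Assumption 1, with probability at least $1-e^{-\xi}$, all $f,g\in\mathcal F$ satisfy*

$$\frac1n\sum_{i=1}^n\Delta_{f,g}(X_i,Y_i)\le\bar{\mathbb E}\Delta_{f,g}+\frac18\bar{\mathbb E}\Delta_{f,g}^2+C\left[\bar h^2(Q^\star,Q_{\bar f})+\frac{V\log(An)+1+\xi}{n}\right].$$

*Proof.* Fix a pair, drop the subscripts, and put $G=\Delta+\Delta^2/16$. Since $|\Delta|\le2$ and $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{\Delta(X_i,Y_i)/16}\le e^{\mathbb EG(X_i,Y_i)/16}.$$

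By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$, all pairs from a minimal $1/n$-cover of $\mathcal F$ satisfy

$$\sum_i\Delta(X_i,Y_i)\le\sum_i\mathbb EG(X_i,Y_i)+16\big(2V\log(An)+\xi\big).$$

For any probability vector $p^\star$, we have

$$p^\star-p=(\sqrt{p^\star}-\sqrt p)^2+2\sqrt p\,(\sqrt{p^\star}-\sqrt p).$$

Using $|G|\le3$, $G^2\le2\Delta^2$, and $2st\le s^2/32+32t^2$, we obtain

$$\mathbb E_{p^\star}G\le\mathbb E_pG+\frac{\mathbb E_pG^2}{32}+70h^2(p^\star,p)\le\mathbb E_p\Delta+\frac{\mathbb E_p\Delta^2}8+70h^2(p^\star,p).$$

Taking $p^\star=Q_i^\star(\cdot\mid x)$ and averaging over $i$ and $x$ proves the claim on the cover.

Finally, $\psi(\sqrt t)=\tanh(\frac14\log t)$, and $f\mapsto\log Q_f(y\mid x)$ is 2-Lipschitz for $d_\infty$. Moving $f$ and $g$ to the cover therefore changes $\Delta_{f,g}$ by at most $2/n$, and changes both sides of the claimed inequality by at most $C/n$. □

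*Proof of Theorem 1.* Choose a deterministic $\bar f$ whose loss is within $1/n$ of the infimum, and work on the event of Lemma 3. Fix a $\tau$-path. Let $\Phi_\ell$ and $\Psi_\ell$ be the averages of $\Phi(Q_{f_\ell}(\cdot\mid X))$ and $\Psi(Q_{f_\ell}(\cdot\mid X))$ under $\bar{\mathbb E}$. Put

$$\bar\Delta_\ell=\bar{\mathbb E}\Delta_{f_\ell,f_{\ell+1}},\qquad\bar D_\ell=\bar{\mathbb E}D_{f_\ell,f_{\ell+1}}.$$

By convexity, $(f_\ell+\bar f)/2\in\mathcal F$. Hence (2) gives $\sum_i\Delta_{f_\ell,f_{\ell+1}}(X_i,Y_i)\ge-\tau$. Lemma 3 and the bound $\Delta^2\le4D$ imply

$$-\bar\Delta_\ell\le\bar D_\ell/2+C\mathcal E_n.$$

Lemmas 1 and 2 now yield

$$\Phi_{\ell+1}-\Phi_\ell\le-2\bar D_\ell+C\mathcal E_n,\qquad\Psi_{\ell+1}-\Psi_\ell\le8000\bar D_\ell-\frac{\Phi_\ell}{16\Lambda}.$$

Set $U_\ell=\Phi_\ell+\Psi_\ell/4000$, so that $\Phi_\ell\le U_\ell\le2\Phi_\ell$. The terms in $\bar D_\ell$ cancel, leaving

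$$U_{\ell+1}\le(1-c/\Lambda)U_\ell+C\mathcal E_n.$$

It follows that $U_\ell\le e^{-c\ell/\Lambda}U_0+C\min\{\ell,\Lambda\}\mathcal E_n$. The quantity $U_\ell$ is within a factor of four of $\bar h^2(Q_{\bar f},Q_{f_\ell})$, and $\bar h^2(Q^\star,Q_{\bar f})\le\mathcal E_n$. The triangle inequality for $\bar h$, applied at steps $0$ and $\ell$, proves the theorem. □

### A.2 Proofs of the lower bounds

In both constructions, the clean logit is $z_0=-\log3$, so class 1 has probability $1/4$. We use the following observation repeatedly.

**Lemma 4.** *If $Q^\star(1\mid x)=1/4$ and $f(x)\ge0$ on a set of covariate mass $m$, then $\bar h^2(Q^\star,Q_f)\ge m/30$ and $\mathcal R(f)-\mathcal R^\star\ge m/2$.*

*Proof.* On this set, the squared Hellinger distance is at least $1-\sqrt{1/8}-\sqrt{3/8}>1/30$. The plug-in classifier predicts class 1 there, with conditional excess error $1/2$. □

The next lemma bounds the reward for moving a logit beyond a given distance.

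**Lemma 5.** *Let $q,q'\in(0,1)$ satisfy $q'/(1-q')=e^sq/(1-q)$ with $s\ge0$. Then*

$$\psi\big(\sqrt{1/q}\big)-\psi\big(\sqrt{q'/q}\big)\le2e^{-s/2}.$$

*Proof.* The left side equals

$$\frac{2\sqrt q\,(1-\sqrt{q'})}{(\sqrt q+\sqrt{q'})(1+\sqrt q)}\le2\sqrt{\frac{q(1-q')}{q'}}=2\sqrt{e^{-s}(1-q)}.\qquad\square$$

*Proof of Theorem 2.*

**Step 1: Construction.** The assumptions give $d\ge8$. Put $R=B/2$, so that $R/d\ge2\log B$. Let $\mathcal X=\{0,1,\dots,d,*\}$. For $\theta\in[-1,1]^d$, write $\theta^{(j)}$ for its coordinates and $S(\theta)=\sum_j\theta^{(j)}$. Define

$$f_\theta(0)=z_0,\qquad f_\theta(j)=z_0+R\theta^{(j)}\quad(j\in[d]),\qquad f_\theta(*)=S(\theta)-d/2.$$

These logits are affine in $\theta$ and bounded by $B-1$ in absolute value, so all probabilities are at least $e^{-B}$. Moreover, $d_\infty(f_\theta,f_{\theta'})\le R\|\theta-\theta'\|_\infty$, which gives $\mathcal N(\eta,\mathcal F,d_\infty)\le(B/\eta)^d$.

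With probability $\varepsilon$, let $(X,Y)=(*,1)$. Give each $j\in[d]$ mass $\pi=10^{-4}\varepsilon$, and put the remaining mass at $0$. At covariates other than $*$, draw the label with logit $z_0$. This is an $\varepsilon$-contamination of a law with parameter $0$.

Let $N_x$ count the observations at $x$. By Chernoff's inequality, with probability at least $1-de^{-n\pi/3}-e^{-n\varepsilon/8}$,

$$N_*\ge n\varepsilon/2,\qquad N_j\le2n\pi\quad(j\in[d]).$$

Steps 2 and 3 are deterministic on this event.

**Step 2: Every near-optimal challenger is pulled toward the outliers.** Suppose that $\rho(f_\theta,f_{\theta'})\ge\Upsilon(f_\theta)-n\varepsilon/200$, and let $b=\min\{S(\theta),d/2\}$. We claim that

$$S(\theta')\ge b+1.\tag{5}$$

Assume otherwise. We improve the challenger $\theta'$ in two stages.

First, replace each $\theta'^{(j)}$ by $\max\{\theta'^{(j)},\theta^{(j)}-1/d\}$. The new parameter is in the cube and has sum at least $S(\theta)-1\ge b-1$. At a modified coordinate, the contrast of an observation with label 1 increases. For label 2, the new odds are $e^{R/d}$ times the odds under $\theta$. By Lemma 5, the contrast of such an observation decreases by at most $2e^{-R/(2d)}\le2/d$. The total decrease on clean observations is at most $4n\pi$.

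Second, as long as the sum is below $b+2$, set a smallest coordinate to $1$. Since $b+2\le3d/4$, each operation increases the sum by at least $1/4$, so at most 12 operations are needed. Each changes at most $2n\pi$ clean terms of the contrast, by at most 2 per term. The two stages together therefore cost at most $52n\pi$ on clean observations.

The resulting parameter has sum at least $b+2$, whereas $S(\theta')<b+1$. Put $z=b-d/2\le0$ and $q=\varsigma(S(\theta)-d/2)$. Either $q=\varsigma(z)$, or $z=0$ and $q\ge1/2$. In both cases $\varsigma(z)\le q\le2\varsigma(z)$. Define

$$t_1=\log\frac{\varsigma(z+1)}q,\qquad t_2=\log\frac{\varsigma(z+2)}q.$$

Because $(\log\varsigma)'(t)=\varsigma(-t)$, we have

$$-\log2\le t_1\le t_2\le2,\qquad t_2-t_1\ge\varsigma(-2)\ge1/9.\tag{6}$$

The derivative of $\tanh$ is at least $3/4$ on $[-1/2,1/2]$. The contrast of each outlier thus increases by at least $\tanh(t_2/4)-\tanh(t_1/4)\ge1/48$. The net improvement is at least

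$$\frac{n\varepsilon}{96}-52n\pi>\frac{n\varepsilon}{200}.$$

This contradicts the choice of $\theta'$ and proves (5).

**Step 3: The resulting error.** By (5), $S(\theta_\ell)\ge\min\{S(\theta_0)+\ell,d/2\}$. Since $S(\theta_0)\ge-d$ and $\Lambda\ge4d$, we have $S(\theta_\ell)\ge\min\{\ell,d/2\}$ in both cases of (a).

The coordinates with a negative logit contribute at most $d\log3/R\le1/2$ to this sum. Each other coordinate contributes at most one. Hence at least $\frac12\min\{\ell,d/2\}$ of the points $j\in[d]$ have a nonnegative logit. Each has mass $\pi$, so Lemma 4 proves (a).

**Step 4: The two estimators.** The parameter $0$ has loss at most $\varepsilon$. The assertion for the ρ-estimator follows from (1) with $\xi=\log n$.

Let $\widehat p_j$ be the empirical frequency of class 1 at $j$, and let $\widehat q_x$ be its probability at $x$ under the MLE. The $j$-th derivative of the log-likelihood at the MLE is

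$$RN_j(\widehat p_j-\widehat q_j)+N_*(1-\widehat q_*).$$

Almost surely, $\widehat p_j\to1/4$ and $N_*/N_j\to10^4$. For large $n$, the $j$-th coordinate cannot be $-1$, since the derivative would then be positive. If it is interior, the derivative vanishes. If it equals $1$, the derivative is nonnegative and $\widehat q_j>\widehat p_j$. In both cases,

$$0\le\widehat q_j-\widehat p_j\le N_*/(RN_j).$$

Squared Hellinger distance is at most total variation distance. The loss of the MLE is therefore at most $\varepsilon+10^4d\pi/R+o(1)$, which is below $2\varepsilon$ for large $n$. □

*Proof of Corollary 3.* Put $\phi(t)=\psi(e^{t/2})$. This function is bounded, strictly increasing, and uniformly continuous. Steps 2 and 3 above use the particular form of $\psi$ in two places.

The first is Lemma 5. In its notation, $q'/q\ge e^s(1-q')$, so either $q'\ge1-e^{-s/2}$ or $q'/q\ge e^{s/2}$. In the first case, the two arguments of $\phi$ are close when $s$ is large. In the second, both are at least $s/2$. Thus the difference in Lemma 5 tends to zero uniformly in $q$ as $s\to\infty$. Take $d=\lfloor1/\varepsilon\rfloor$, and choose $R\ge2d\log3$ so large that this difference is at most $2/d$ for $s=R/d$.

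The second is the gain per outlier. By (6), it is at least

$$\gamma=\min_{-\log2\le t\le2}\big[\phi(t+1/9)-\phi(t)\big]>0.$$

With $\pi=\gamma\varepsilon/208$, the net improvement in Step 2 is at least $\gamma n\varepsilon/4$. Hence (5) holds for every smaller tolerance. After $3d/2$ steps, clean covariates of mass at least $d\pi/4$ have nonnegative logits. Since $d\varepsilon\ge1/2$, Lemma 4 completes the proof. □

*Proof of Theorem 4.*

**Step 1: Construction.** Let $k=\lceil C_1\log n\rceil$, where $C_1\ge20$ is a large constant, and let $\mu=1/200$. Take $n$ large enough that $k/n<\mu$. Define

$$m_j=\min\{2^{j/21}k/n,\ \mu\},\qquad j\ge0,$$

and let $J\le21\log_2n$ be the first index with $m_J=\mu$. Take distinct *main points* $x_0,\dots,x_{J+21}$ with masses $m_0,\dots,m_{J+21}$. Their total mass is at most $\mu/(1-2^{-1/21})+22\mu<1/2$. Extend the indexing by $x_{j+22}=x_j$ for $j\ge J$. Any 22 consecutive points are distinct.

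Add $k'=C_2k$ *auxiliary points* of mass $1/n$ each, where $C_2$ is a large integer. A final point carries the remaining mass, and all models have logit $z_0$ there. The true logit is $f^\star\equiv z_0$.

For a large constant $s$ and an integer $u\ge0$, define $g_u$ on the main points by

$$g_u(x_{u+i})=(i+1)s\quad(0\le i\le20),\qquad g_u=z_0\text{ elsewhere}.$$

We say that $g_u$ *raises* these 21 points. For $\omega\in\{-1,0,1\}^{k'}$, let $(g_u,\omega)$ agree with $g_u$ on the main points and have logit $z_0+\omega_i$ at the $i$-th auxiliary point. The class $\mathcal F$ consists of $f^\star$ and all the functions $(g_u,\omega)$. Since $g_{u+22}=g_u$ for $u\ge J$, it has at most $1+(J+22)3^{k'}\le n^C$ elements. Its logits are bounded by a constant.

**Step 2: The empirical contrasts.** Consider the expected contrast of one observation when the current logit is $z$ and the challenger's logit is $z'$. It is antisymmetric in $(z,z')$. For $1\le i\le21$, as $s\to\infty$, it converges to

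$$\frac34\quad\text{if }z=is,\ z'=i's,\ 1\le i'<i;\qquad\quad\frac34+\frac14\psi\Big(\frac12\Big)=\frac23\quad\text{if }z=is,\ z'=z_0.\tag{7}$$

Fix $s$ so that these finitely many expectations are within $1/2000$ of their limits.

By Chernoff's inequality, outside an event of probability $4(J+22)e^{-ck}$, both label counts at every main point are within relative error $1/2000$ of their means. The contribution of $x_j$ to any contrast, divided by $nm_j$, is then within $10^{-3}$ of the corresponding limit. It is exactly zero if the two logits agree.

The number of observations at auxiliary points is binomial with mean $k'$. The number of occupied auxiliary points has mean at least $(1-1/e)k'$. It is a sum of negatively associated indicators and hence obeys Chernoff's inequality (Dubhashi & Ranjan, 1998). Outside an event of probability $2e^{-ck'}$, the first number is at most $1.1k'$ and the second is at least $0.6k'$. At least $2(0.6k')-1.1k'=k'/10$ auxiliary points are then observed exactly once.

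For sufficiently large $C_1$, all these properties hold with probability at least $1-1/n$. We assume them below.

**Step 3: The search leaves the truth.** At each auxiliary point observed exactly once, choose $\omega_i=\pm1$ to favor the observed label. Set the other coordinates of $\omega$ to zero. Each such observation contributes at least a universal constant $c_1>0$ to $\rho(f^\star,(g_0,\omega))$. The main points contribute at least $-\sum_{j=0}^{20}nm_j\ge-42k$. Choosing $C_2\ge430/c_1$ gives $\Upsilon(f^\star)\ge k>\tau$. Thus a $\tau$-path cannot remain at $f^\star$.

**Step 4: The search moves toward larger errors.** Let $\rho_0$ be the part of the contrast due to the main points, and set

$$H(u,v)=\rho_0(g_u,g_v)-\rho_0(g_u,f^\star).$$

Only points raised by $g_v$ contribute to $H(u,v)$. By (7), the contribution of such a point $x_j$, divided by $nm_j$, is within $0.002$ of

$$\begin{cases}1/12&\text{if }g_u(x_j)>g_v(x_j),\\-2/3&\text{if }g_u(x_j)=z_0\text{ or }g_u(x_j)=g_v(x_j),\\-17/12&\text{if }z_0<g_u(x_j)<g_v(x_j).\end{cases}$$

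For $v=u+1$, the 20 points $x_{u+1},\dots,x_{u+20}$ are of the first type, and each has mass at least $m_{u+21}/2$. The point $x_{u+21}$ is of the second type. Consequently,

$$H(u,u+1)\ge nm_{u+21}\left(20\cdot\frac{0.08}2-0.67\right)\ge\frac k{10}\ge2\log n.\tag{8}$$

Since $\rho_0(g_u,f^\star)\ge0$, the challenger $(g_{u+1},\omega)$ shows that $\Upsilon((g_u,\omega))\ge2\log n$. Together with Step 3, this proves (a).

Now suppose that $f_\ell=(g_u,\omega)$. Replacing the main part of $f_{\ell+1}$ by $g_{u+1}$, and keeping its auxiliary logits, gives another member of $\mathcal F$. By (2), this replacement improves the contrast by at most $\tau\le\log n$. In view of (8), $f_{\ell+1}$ cannot be $f^\star$. It must have the form $(g_v,\omega')$ with $H(u,v)>0$.

There is therefore a point of the first type, that is, $x_{u+i}=x_{v+i'}$ with $0\le i'<i\le20$. If the two indices are equal, then $v>u$. Otherwise both are at least $J$, and $v\ge J-20$. In either case,

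$$v\ge\min\{u+1,J-20\}.$$

From any starting point, $f_1$ has the form $(g_u,\omega)$. By induction, for every $\ell\ge J$ the main part of $f_\ell$ is some $g_v$ with $v\ge J-20$. It has a positive logit at $x_{v+20}$, a point of mass $\mu$. Lemma 4 proves (b). □

### A.3 Comparison with maximum likelihood

We record the benchmark used in the main text. It is not new. The upper bound follows the argument of Zhang (2006), and Rohatgi et al. (2025) give related upper and lower bounds for the logarithmic loss.

**Proposition 1.** *Under Assumption 1, any measurable MLE $\widehat f$ satisfies*

$$\mathbb E\,\bar h^2(Q^\star,Q_{\widehat f})\le C\left[B\inf_{f\in\mathcal F}\bar h^2(Q^\star,Q_f)+\frac{V\log(An)+1}n\right].$$

*For each $B\ge3$ and $0<\varepsilon\le1/8$, there is a convex class satisfying Assumption 1 and an $\varepsilon$-contamination of one of its laws for which the MLE has loss at least $c\min\{1,B\varepsilon\}$, with probability tending to one.*

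*Proof.* For each fixed $g$,

$$\mathbb E\exp\left\{n\bar h^2(Q^\star,Q_g)+\frac12\sum_i\log\frac{Q_g(Y_i\mid X_i)}{Q_i^\star(Y_i\mid X_i)}\right\}\le1.$$

Sum over a minimal $1/n$-cover, retain the term for a point $\widehat g$ nearest to $\widehat f$, and apply Jensen's inequality. The log-likelihood of $\widehat g$ is within 2 of the maximum. For every $f\in\mathcal F$, we obtain

$$n\,\mathbb E\,\bar h^2(Q^\star,Q_{\widehat g})\le\frac12\sum_i\mathbb E\log\frac{Q_i^\star(Y_i\mid X_i)}{Q_f(Y_i\mid X_i)}+V\log(An)+1.$$

We have $\mathrm{KL}(p\,\|\,q)\le(4+2B)h^2(p,q)$ whenever $p/q\le e^B$ (Birgé & Massart, 1998). Also $\bar h^2(Q_{\widehat f},Q_{\widehat g})\le1/n$. The upper bound follows from the triangle inequality.

For the lower bound, take $\theta\in[0,1]$ and

$$f_\theta(0)=z_0,\qquad f_\theta(1)=(1-\theta)z_0,\qquad f_\theta(*)=-(1-\theta)B/2.$$

Put mass $\varepsilon$ on the outlier $(*,1)$, mass $m=\min\{\varepsilon B/8,1/2\}$ at the covariate $1$, and the rest at $0$. The clean logit is $z_0$. The derivative of the log-likelihood is everywhere at least $N_*B/4-N_1\log3$, which is positive with probability tending to one. On that event the MLE is $\theta=1$, and Lemma 4 applies. □

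Table 1 collects the resulting comparison.

**Table 1:** Worst-case order of the factor multiplying the approximation error under Assumption 1, for sufficiently large $B$.

| Procedure | Convex logit classes | General logit classes |
|---|---|---|
| ρ-estimator (Anonymous, 2027) | $1$ | $1$ |
| Maximum likelihood (Proposition 1) | $B$ | $B$ |
| Best-response search after many iterations (Theorems 1, 2 and 4) | $B/\log B$ | Can be inconsistent on clean data |
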